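# Forging Without Covering: A Short Proof of the Volume Bound for Data Forging in Machine Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trainer who is asked to unlearn a data point may instead *forge* it, by reporting another point with nearly the same gradient. Dixit, Hui and Saab proved that, for a smooth loss, the points matching a target gradient within $\epsilon$ have volume at most $C\epsilon^{(d-r)/2}$. Here $C$ is explicit, $d$ is the data dimension, and $r$ bounds the number of small singular values of the mixed derivative of the loss. Their proof and its later refinement both cover the forging set by balls and count the balls by packing. We give a short proof with no covering: we convolve the forging set with one small ball and compare the integral of the convolution with its height. The proof needs no auxiliary lemma, recovers the explicit constant, and allows a wider range of $\epsilon$. The same argument handles almost-everywhere smooth losses. It also improves the known bound of order $\epsilon^{d-r}$, whose constant becomes polynomial rather than exponential in $d$ when $d-r$ is fixed.

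## 1 Introduction

Machine unlearning asks a trainer to remove the influence of specified data from a model. A natural certificate of removal is a training record in which those data do not appear. Such a record can be faked: if another point produces almost the same gradient, the trainer can list that point and keep the model [8]. An auditor therefore needs to know how common such substitutes are.

The main theorem of Dixit, Hui and Saab [5, Theorem 2] shows that they are rare whenever the gradient depends non-degenerately on the data. This note gives a simpler proof of that theorem, including its constant.

### 1.1 Problem Setup

Let $f(w;x)$ be a loss with parameter $w\in\mathbb R^n$ and data point $x\in\mathbb R^d$. Let $D\subset\mathbb R^d$ be a compact convex data domain (called $D_2$ in [5]) that contains a ball of radius $\tau>0$ centered at $c$. Fix $w$ and a target $x^*\in D$, and write

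$$
G(x):=\nabla_w f(w;x)-\nabla_w f(w;x^*),\qquad M(x):=\nabla_x\nabla_w f(w;x)\in\mathbb R^{n\times d}.
$$

Thus $M$ is the Jacobian of $G$. The *$\epsilon$-forging set* is

$$
S_\epsilon:=\{x\in D:\ \|G(x)\|\le\epsilon\}.
$$

Suppose that on $D$ the matrix $M$ is $L$-Lipschitz and has at most $r<d$ singular values below $\gamma$. Theorem 2 of [5] states that for $0<\epsilon\le\min\{\gamma^2/(4L),\,L\tau^2/2\}$, the Lebesgue measure of $S_\epsilon$ satisfies

$$
\mu(S_\epsilon)\le 24^d\,\frac{\Gamma(\frac d2+1)}{\pi^{d/2}}\,\mu(D)\left(\frac{L}{2\gamma^2}\right)^{d/2}\left(\frac{\gamma^2}{4L}\right)^{r/2}\epsilon^{\frac{d-r}{2}}. \tag{1.1}
$$

### 1.2 Related Work and Contributions

**Related Work.** Thudi et al. [8] identified forging as an obstacle to verifying unlearning, and Baluta et al. [1] studied when exact forging is impossible. We know of two arguments that give (1.1).

The original one [5, Appendix D] begins with two lemmas that bound the forging volume near a point. It then chooses a maximal separated subset of $S_\epsilon$ and bounds its size by packing balls into a neighborhood of $D$. Finally, it applies the lemmas at each center with a doubled tolerance, compares the resulting bounds across spectral subspaces of different dimensions, and sums.

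Hui, Dixit and Saab [7, Theorem 1] later improved the exponent to $d-r$. They keep the separated set, the packing lemma and the union bound, and obtain a finer local estimate by slicing. For scalar functions, Chen and Yang [4, Proposition 2.1] likewise combine slicing with a covering by cubes.

We borrow two ideas. The use of Taylor's inequality along singular directions comes from [5, Lemmas 1 and 2], and we prove the version we need. Averaging over all translates of a set is classical: it underlies Blichfeldt's principle [3] and the Elias–Bassalygo bound for codes [2]. Our observation is that this averaging, together with $D+D=2D$, makes the entire covering stage unnecessary.

**Our Contributions.** Theorem 1 proves (1.1) from one integral identity and the volume of a box. It uses no separated set, packing estimate, union bound or slicing, and it drops the hypothesis $\epsilon\le\gamma^2/(4L)$. The probability bound and the almost-everywhere smooth volume bound of [5] follow in a few lines (Corollary 1 and Theorem 3). Avoiding the covering also avoids its loss: Theorem 2 removes an exponential factor from the bound of [7].

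**Paper Organization.** Section 2 treats smooth losses, with the complete proof of (1.1) in Section 2.1. Section 3 treats almost-everywhere smooth losses, and Section 4 concludes. The appendices prove Theorems 2 and 3, neither of which is needed for (1.1).

### 1.3 Notation

Vectors carry the Euclidean norm and matrices the operator norm. We write $\mathcal B_\rho(x)$ for the open ball of radius $\rho$ about $x$, and $\omega_k=\pi^{k/2}/\Gamma(\frac k2+1)$ for the volume of the unit ball in $\mathbb R^k$. Sums of sets are Minkowski sums, and $y-B=\{y-b:b\in B\}$. An $n\times d$ matrix has singular values $\sigma_1\ge\dots\ge\sigma_d\ge0$, zeros included. Throughout, $q:=d-r$.

## 2 Forging sets of smooth loss functions

**Assumptions**

- **A1. (Smoothness)** The map $G$ is continuously differentiable.
- **A2. (Lipschitz regularity)** For some $L>0$, we have $\|M(x)-M(x')\|\le L\|x-x'\|$ for all $x,x'\in D$.
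- **A3. (Non-degeneracy)** For some $\gamma>0$ and some integer $0\le r<d$, we have $\sigma_{d-r}(M(x))\ge\gamma$ for all $x\in D$.

The hypotheses of [5, Theorem 2] imply these at every admissible $w$, with the same $L$, $\gamma$ and $r$.

### 2.1 Volume bounds

**Theorem 1.** *Under **A1–A3**, for every $0<\epsilon\le 2L\tau^2$,*

$$
\mu(S_\epsilon)\le\frac{8^d\,\mu(D)}{\omega_d}\left(\frac{9L\epsilon}{2\gamma^2}\right)^{\frac{d-r}{2}}. \tag{2.1}
$$

*In particular, (1.1) holds for all such $\epsilon$.*

*Proof.* Put $S=S_\epsilon$, $\rho=\sqrt{2\epsilon/L}$ and $B=\mathcal B_{\rho/2}(c)$. Then $S$ is compact, and $B\subset D$ because $\rho/2\le\tau$. By Fubini's theorem,

$$
\mu(S)\,\mu(B)=\int_S\int_{\mathbb R^d}\mathbf 1_B(y-x)\,dy\,dx=\int_{\mathbb R^d}\mu\big(S\cap(y-B)\big)\,dy. \tag{2.2}
$$

The last integrand vanishes unless $y\in S+B$, and $S+B\subset D+D=2D$ by convexity.

To bound the integrand, suppose that $S\cap(y-B)$ contains a point $a$. Any point $a+h$ of this set has $\|h\|<\rho$. Since $G(a+h)-G(a)=\int_0^1M(a+th)h\,dt$ and the segment lies in $D$, assumption **A2** gives

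$$
\|M(a)h\|\le\|G(a+h)-G(a)\|+\tfrac L2\|h\|^2\le3\epsilon. \tag{2.3}
$$

In an orthonormal basis of right singular vectors of $M(a)$, we have $\|M(a)h\|^2=\sum_j\sigma_j^2h_j^2$. By **A3**, the vector $h$ therefore lies in the box $[-3\epsilon/\gamma,\,3\epsilon/\gamma]^{q}\times[-\rho,\rho]^r$. So the integrand is at most the volume of this box, and (2.2) yields

$$
\mu(S)\,\omega_d\left(\frac\rho2\right)^d\le 2^d\mu(D)\left(\frac{6\epsilon}{\gamma}\right)^{q}(2\rho)^r.
$$

This is (2.1), because $\big(\frac{3\epsilon}{\gamma\rho}\big)^2=\frac{9L\epsilon}{2\gamma^2}$. Finally, (1.1) follows from $\frac29<\frac14$ and

$$
8^d\left(\frac{9L}{2\gamma^2}\right)^{\frac{d-r}2}=24^d\left(\frac{L}{2\gamma^2}\right)^{d/2}\left(\frac{2\gamma^2}{9L}\right)^{r/2}.\qquad\blacksquare
$$

**Remark 1 (Why no covering is needed).** The box may rotate arbitrarily as $y$ varies. Only its volume enters the proof, so the point $a$ and the basis need not be chosen measurably. A covering argument must select finitely many balls and control their number. In (2.2) all translates of the ball are used, and every point of $S$ receives exactly the same weight.

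**Remark 2 (Batch SGD).** The batch bounds in [5, Section 5] come from applying (1.1) to the averaged loss on a product of copies of $D$. Theorem 1 can be used there without any other change.

### 2.2 Anti-concentration bounds

As in [5], a bound on the density turns the volume estimate into a probability estimate.

**Corollary 1.** *In the setting of Theorem 1, let $\mathbb P$ have density $p\propto e^{-g}$, where $g$ is $L_g$-Lipschitz on $D$. Then*

$$
\mathbb P\big(\{x\in\mathbb R^d:\|G(x)\|\le\epsilon\}\big)\le e^{L_g\operatorname{diam}(D)}\,\frac{8^d}{\omega_d}\left(\frac{9L\epsilon}{2\gamma^2}\right)^{q/2}+\mathbb P(\mathbb R^d\setminus D).
$$

*Proof.* On $D$ we have $p\le e^{L_g\operatorname{diam}(D)}\min_Dp\le e^{L_g\operatorname{diam}(D)}/\mu(D)$. Integrate over $S_\epsilon$, apply (2.1), and add the mass outside $D$. $\blacksquare$

Bounding the last term by the tail hypothesis P2 of [5] gives [5, Theorem 3].

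### 2.3 Volume estimates in high data dimension

The exponent $q$ in the next result, and the slicing argument behind it, are due to Hui, Dixit and Saab [7]. We replace their covering step by (2.2).

**Theorem 2.** *Under **A1–A3**, for every $\epsilon>0$ and $0<\rho\le\gamma/(2L)$,*

$$
\frac{\mu(S_\epsilon)}{\mu(D)}\le\frac{\omega_r\omega_q}{\omega_d}\left(1+\frac\rho\tau\right)^d\left(\frac{2\epsilon}{\gamma\rho}\right)^q. \tag{2.4}
$$

*Consequently,*

$$
\frac{\mu(S_\epsilon)}{\mu(D)}\le e\left(2\epsilon\,\sqrt{\frac{ed}{q}}\;\max\left\{\frac{d}{\gamma\tau},\frac{2L}{\gamma^2}\right\}\right)^q. \tag{2.5}
$$

Appendix A contains the proof.

**Remark 3 (Dependence on $d$).** With unit step size, [7, Theorem 1] gives (2.4) with $(2+\rho/\tau)^d$ in place of $(1+\rho/\tau)^d$. That factor exceeds $2^d$ for every $\rho$. In contrast, the constant in (2.5) is polynomial in $d$ for fixed $q,\gamma,L,\tau$. Since $q\le n$, this matters when the data dimension is much larger than the number of parameters.

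## 3 Forging sets under almost-everywhere smoothness

For losses that are smooth only outside a closed null set, [5, Section 6] works on a compact set $K$ that stays at distance at least $\xi$ from the non-smooth points and from $\partial D$. Our argument applies directly in that setting.

**Theorem 3.** *Let $K\subset D$ be compact and let $\xi>0$. Suppose that for every $a\in K$, the ball $\mathcal B_\xi(a)$ lies in $D$, the map $G$ is differentiable on this ball with $L$-Lipschitz Jacobian, and $\sigma_q(M(a))\ge\gamma$. Then for every $0<\epsilon\le L\xi^2/2$,*

$$
\mu(S_\epsilon\cap K)\le\frac{4^d\,\mu(D)}{\omega_d}\left(\frac{9L\epsilon}{2\gamma^2}\right)^{q/2}.
$$

Appendix B contains the proof. By the last display in the proof of Theorem 1, this gives the bound of [5, Theorem 4] with $12^d$ in place of $16^d$.

## 4 Conclusions and Future Work

The volume bound for forging sets follows from two facts about the convolution of the forging set with a small ball. Convexity confines its support to $2D$, and non-degeneracy bounds its height by the volume of a thin box. Identity (2.2) relies on the translation invariance of Lebesgue measure. It would be interesting to see whether averaging over geodesic balls gives an equally direct treatment of curved data manifolds, an extension proposed in [5].

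## Appendix A. Proof of Theorem 2

Let $B=\mathcal B_\rho(0)$ and $s=\rho/\tau$. Then $B\subset s(D-c)$, so convexity gives $S_\epsilon+B\subset(1+s)D-sc$. Identity (2.2) holds for any bounded Borel sets, and hence

$$
\mu(S_\epsilon)\,\omega_d\rho^d\le(1+s)^d\,\mu(D)\,\sup_{y\in\mathbb R^d}\mu\big(S_\epsilon\cap\mathcal B_\rho(y)\big). \tag{A.1}
$$

Fix $y$ and let $a$ be the point of $D$ nearest to it. For $x\in D$ we have $\langle x-a,y-a\rangle\le0$, so $\|x-a\|\le\|x-y\|$. Thus $S_\epsilon\cap\mathcal B_\rho(y)$ is contained in $A:=S_\epsilon\cap\mathcal B_\rho(a)$.

We bound $\mu(A)$ by the argument of [7, Proposition 1]. Let $E$ be the span of the first $q$ right singular vectors of $M(a)$. Suppose that $x,x+h\in A$ with $h\in E$. On the segment between these points, $\|M-M(a)\|\le L\rho\le\gamma/2$. Therefore

$$
\gamma\|h\|\le\|M(a)h\|\le\|G(x+h)-G(x)\|+\tfrac\gamma2\|h\|\le2\epsilon+\tfrac\gamma2\|h\|.
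$$

So each slice of $A$ parallel to $E$ has diameter at most $4\epsilon/\gamma$. The isodiametric inequality [6, Theorem 8.8] says that a measurable subset of $\mathbb R^q$ of diameter at most $\delta$ has volume at most $\omega_q(\delta/2)^q$. The projection of $A$ onto $E^\perp$ lies in an $r$-dimensional ball of radius $\rho$, so

$$
\mu(A)\le\omega_r\rho^r\,\omega_q(2\epsilon/\gamma)^q.
$$

Substituting in (A.1) proves (2.4).

For (2.5), take $\rho=\min\{\tau/d,\gamma/(2L)\}$, so that $(1+\rho/\tau)^d\le e$. It remains to check that $\omega_r\omega_q/\omega_d\le(ed/q)^{q/2}$. This is clear for $r=0$. For $r\ge1$, the unit ball of $\mathbb R^d$ contains the product of an $r$-dimensional ball of radius $\sqrt{r/d}$ and a $q$-dimensional ball of radius $\sqrt{q/d}$. Hence

$$
\frac{\omega_r\omega_q}{\omega_d}\le\left(1+\frac qr\right)^{r/2}\left(\frac dq\right)^{q/2}\le\left(\frac{ed}{q}\right)^{q/2}.\qquad\blacksquare
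$$

## Appendix B. Proof of Theorem 3

Put $\rho=\sqrt{2\epsilon/L}\le\xi$, and apply (2.2) to $S=S_\epsilon\cap K$ and $B=\mathcal B_{\rho/2}(0)$. This time $S+B\subset D$. If $a$ and $a+h$ belong to $S\cap(y-B)$, then $\|h\|<\rho\le\xi$, so the segment between them lies in $\mathcal B_\xi(a)$. Thus (2.3) holds, and $h$ lies in the same box as before. We obtain

$$
\mu(S)\,\omega_d\left(\frac\rho2\right)^d\le\mu(D)\left(\frac{6\epsilon}\gamma\right)^q(2\rho)^r,
$$

which rearranges to the stated bound. $\blacksquare$
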